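# One Network Does Not Fit All: Task Interference Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

If gradient descent can learn each of two tasks, can it learn both in one network, when every example says which task it belongs to? Agarwala et al. (2021) proved that it can, at polynomial cost, for tasks learnable in the kernel regime. We show that for tasks that require feature learning the cost can be exponential, even when the second task is a constant function. When the task code is one Boolean attribute, our lower bound holds for every network whose first layer is fully connected and Gaussian, regardless of depth, width, activation and loss. When the codes are well separated, we prove an exponential bound for two-layer ReLU networks with hinge loss, over all stable learning-rate schedules. We also give a remedy. If the Gaussian initialization is replaced by a heavy-tailed i.i.d. one, then any $k$ tasks that layerwise training learns separately are learned jointly with polynomial overhead.

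## 1 Introduction

It is now routine to pool the data of many tasks, mark each example with a task code, and train one network on the result. Early work regarded this with suspicion. Jacobs et al. (1991) introduced mixtures of experts because they expected tasks sharing a network to interfere, and Caruana (1997) observed that unrelated tasks could hurt one another.

For an unrestricted algorithm there is no difficulty: it can sort the examples by code and learn the tasks one at a time. The question is whether a standard network, trained in a standard way, can do as well.

Agarwala et al. (2021) made this question precise. They showed that a two-layer network learns combinations of analytic tasks, with polynomial overhead for codes given by a few attributes or by well-separated clusters. They concluded that combining tasks does not fundamentally obstruct standard training, so that learnability alone is unlikely to explain the modularity of the brain. Their proofs work in the kernel regime, where the features are essentially fixed. Networks can also learn tasks that kernels cannot, by moving their features, and two tasks may then pull on the same units. We study what happens in that case.

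### 1.1 Our results

We find that the class of tasks efficiently learnable by Gaussian-initialized networks is not closed under combination.

We give two explicit tasks on $\{\pm1\}^d$, distinguished by a single attribute. A two-layer network learns either one in polynomial time. On the pooled data, every network with a fully connected Gaussian first layer needs $2^{\Omega(d)}$ steps of noisy gradient descent to do appreciably better than chance on the first task (Theorem 1). Assuming parity with noise is hard, a similar bound holds for SGD with any batch size. For this same coding, the overhead proved by Agarwala et al. is linear in $d$.

A natural response is to make the code a constant fraction of the input norm. We show that two-layer networks can still need exponential time, even when the second task consists of one example and the tasks are reweighted during training (Theorem 2).

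Finally, we prove a combination theorem that goes beyond kernels (Theorem 3). Suppose each first-layer weight is independently, with small probability, drawn at a much larger scale. Then polynomial overhead is restored for all tasks learnable by layerwise training, including both of our hard pairs. The network is not told which attributes form the code. It succeeds because some of its units behave exactly like the units of separately trained modules.

### 1.2 Related work

The closest lower bound we know is due to Kawata et al. (2025). For data with latent clusters, they show that a two-layer network following spherical gradient flow on the correlation loss misses a direction that a mixture of experts recovers. Chen et al. (2022) separate mixtures of experts from a single convolutional network by expressivity. In our setting the task is written in the input and a small network represents the combined function. Theorem 1 also covers all depths, losses and hyperparameters at once. Huang et al. (2026) study how capacity affects interference; in Theorem 1 no amount of capacity helps.

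We use several existing ideas. Tasks in which an easy part guides the learning of a hard part appear in Shalev-Shwartz et al. (2017), Daniely & Malach (2020) and Malach et al. (2021). Lower bounds from rotation invariance go back to Ng (2004), and were developed by Li et al. (2021), by Warmuth et al. (2021) using Hadamard matrices, and by Abbe & Boix-Adserà (2022). Our comparison with random labels and our use of parity with noise follow Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). The new ingredient in Theorem 1 is a symmetry that pooling creates in spite of an explicit task code.

Theorem 2 uses the small gradients of periodic targets (Shamir, 2018). Its mechanism is related to early alignment (Boursier & Flammarion, 2025) and gradient starvation (Pezeshki et al., 2021). The modules of Theorem 3 resemble the context-dependent gates that Masse et al. (2018) impose by hand. That the initialization law can decide learnability is known for single tasks (Abbe & Boix-Adserà, 2022; Abbe et al., 2025).

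## 2 Technical Overview

This section states the theorems informally and describes the proofs. Appendix A contains the learning guarantees and Appendix B the lower bounds. By *layerwise training* we mean gradient descent on the first layer, followed by gradient descent on the second.

### 2.1 Task coding via a single attribute

**Theorem 1.** (Informal) *There are two tasks on $\{\pm1\}^d$, distinguished by one attribute, each learned in polynomial time by layerwise training from a Gaussian initialization. The second has a constant label. On the pooled data, any network with a fully connected Gaussian first layer needs $2^{\Omega(d)}$ steps of noisy gradient descent to reach error $0.4$ on the first task. With label noise, and assuming parity with noise is hard, SGD needs time $2^{\tilde\Omega(d)}$.*

Most examples of the first task are labeled by a parity of $n$ out of $2n$ coordinates. A few are easy examples, each pointing to one relevant coordinate. One gradient step adds these up and so finds the parity. The second task consists of similar examples that point to the irrelevant coordinates.

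The task attribute distinguishes the two kinds of easy example. However, we make it the first entry of a tag, and take the tags to be signed rows of a Hadamard matrix. A rotation can then exchange any easy example with its counterpart while fixing all the others. A Gaussian network cannot detect rotations, so the pooled data leave it with $2^n$ equally plausible parities.

### 2.2 Task coding via well-separated codes

Symmetry cannot give such a bound when the tasks are linearly separated with constant normalized margin $\mu$. By the perceptron bound, some signed sum of at most $1/\mu^2$ of the $N$ sample points splits the sample by task. A rotation-invariant algorithm can try all $N^{O(1/\mu^2)}$ such sums. Gradient descent nevertheless fails.

**Theorem 2.** (Informal) *There are two tasks with bounded inputs and $\Omega(1)$-separated codes, each learned in polynomial time by layerwise training. The second is a single example. On the pooled data, every stable run of gradient descent on the hinge loss of a Gaussian two-layer ReLU network needs cost $e^{\Omega(d)}$ to improve appreciably on the zero predictor for the first task.*

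The hard examples oscillate along one direction, and give almost no gradient to a unit that is not aligned with it. Two steps on the easy examples produce aligned units. In joint training, any unit that moves far toward the easy examples becomes active on the second task, which pulls it off course. We show that no schedule avoids this.

### 2.3 Modules from a heavy-tailed initialization

**Theorem 3.** (Informal) *Suppose one layerwise procedure learns each of $k$ tasks in polynomial time, and the tasks are coded by a sign bit or a one-hot code. Then layerwise training from a suitable heavy-tailed i.i.d. initialization learns the pooled task in polynomial time.*

Consider a unit with a large positive weight on one code attribute and a matching negative weight on the constant attribute. On that task the two weights cancel. On every other task the unit is switched off, so it trains as if its task were alone. Such units arise with inverse-polynomial probability, and the convex second stage does at least as well as the modules they form.

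## 3 Conclusion and Future Work

Once features are learned, sharing a network can turn easy tasks into an exponentially hard one. In the worst case, learnability therefore does give a reason for modularity. It suffices for the modules to be present by chance at initialization.

Our hard tasks are constructed for the purpose, and we do not know how often the effect occurs on natural data. Theorem 1 does not cover coordinate-wise optimizers such as Adam. Theorem 2 assumes two layers, hinge loss, accurate gradients and no weight decay. The main question we leave open is whether Theorem 3 extends to deep networks trained end to end.

## A Theoretical Results

### A.1 Layerwise learning bounds

A task is a distribution over pairs $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$, where $\mathbf x$ includes the code. The pooled task is the uniform mixture of the tasks. A two-layer network is
$$g(\mathbf x)=\sum_{j=1}^m a_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j),\qquad \sigma(u)=\max(u,0).$$
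Its *loss* is $\mathbb E\,\sigma(1-yg(\mathbf x))$, which bounds its classification *error*. We set $\sigma'(0)=0$. The letters $c,C$ denote positive absolute constants, and $n$ is always sufficiently large.

**Definition 1.** *Layerwise training* with parameters $(m,\kappa,\tau,\theta_1,\dots,\theta_S)$ draws independent $\mathbf w_j\sim N(0,\kappa^2I)$, $b_j\sim N(0,\tau^2)$ and uniform $a_j\in\{\pm\alpha\}$. Stage 1 takes $S$ gradient steps on the $\mathbf w_j$, of sizes $\theta_t/\alpha$. The scale $\alpha$ is small enough that $|g|<1$ throughout, so the update is
$$\mathbf w_j\leftarrow\mathbf w_j+\theta_t\,\mathrm{sign}(a_j)\,\mathbb E\big[y\,\mathbf 1(\mathbf w_j\cdot\mathbf x+b_j>0)\,\mathbf x\big].\tag{1}$$
Stage 2 runs gradient descent on $\mathbf a$ and returns the average iterate.

Since (1) does not involve $\alpha$, an $\alpha$ that is inverse-polynomial in the other parameters and the input norm suffices with high probability.

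**Definition 2.** An initialization is *$(\xi,B,L)$-good* for a task if the following holds. Whenever stage 1 is run from it, with each expectation in (1) perturbed by at most $\xi$ in norm, some output weights of norm at most $B$ then achieve loss at most $L$.

**Lemma 1.** *Suppose the vector of hidden activations has norm at most $G$ on all inputs, and $\|\mathbf a^*-\mathbf a^0\|\le B$, where $B,G\ge1\ge\epsilon$. Run stage 2 for $T=\lceil(4BG/\epsilon)^2\rceil$ steps of size $B/(2G\sqrt T)$, with gradient errors at most $\epsilon/(4B\sqrt T)$. The final loss exceeds that of $\mathbf a^*$ by at most $\epsilon$, and no step changes an output by more than $1$.*

*Proof.* The loss is convex in $\mathbf a$, and the gradient estimates have norm at most $2G$. The standard regret bound contributes $2BG/\sqrt T\le\epsilon/2$. The iterates stay within $2B\sqrt T$ of $\mathbf a^*$, so the errors contribute at most $\epsilon/2$. A step changes an output by at most $BG/\sqrt T$. ∎

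Thus a good initialization with polynomial parameters gives polynomial-time learning. If $1/\xi$ is also polynomial, training tolerates minibatches of polynomial size and inverse-polynomial gradient noise.

**Lemma 2.** *Let $\phi$ be a real function of the input. Let $I_1,\dots,I_J$ be intervals of length $3\mu$ containing no value of $\phi$, and let $f=\sum_l c_l\mathbf 1(\phi\text{ lies above }I_l)$ with $|c_l|\le2$. Suppose the first and last thirds of each $I_l$ each contain a point $s$ for which some unit computes $\lambda\sigma(\phi-s)$ up to error $\lambda\zeta$. Then some output weights with $\|\mathbf a\|_1\le4J/(\lambda\mu)$ give $|g-f|\le4J\zeta/\mu$.*

*Proof.* If $s<s'$ are the two points in $I_l$, then $s'-s\ge\mu$, and the $l$th indicator equals $(\sigma(\phi-s)-\sigma(\phi-s'))/(s'-s)$. Sum over $l$. ∎

### A.2 Learnability of combined tasks

Tasks $\mathcal D_1,\dots,\mathcal D_k$ are *explicitly coded at scale $\gamma$* if:

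- an attribute $x_0$ always equals $\gamma$; and
- for each $i$ there are another attribute $x_{c(i)}$ and a sign $\varsigma_i$ such that $\varsigma_ix_{c(i)}$ equals $\gamma$ on task $i$ and is at most $0$ on the other tasks.

In the *$R$-spiked initialization*, each first-layer weight is independently $N(0,R^2)$ with probability $1/d$, and $N(0,\kappa^2)$ otherwise.

**Theorem 4** (formal version of Theorem 3). *Let $\mathcal D_1,\dots,\mathcal D_k$ be explicitly coded at scale $\gamma$, with inputs of norm at most $\Lambda$. Fix parameters as in Definition 1 and $0\le\xi\le\Lambda$. Suppose that, for each $i$, the Gaussian initialization is $(\xi,B,L_i)$-good for $\mathcal D_i$ with probability at least $1/2$. Put $J=\lceil\log_2(100k)\rceil$ and*
$$R=\frac C\gamma\Big((\Lambda\kappa+\tau)\sqrt{d+\log(km)}+\Lambda^2\sum_t\theta_t\Big).$$
*Train layerwise on the pooled task from the $R$-spiked initialization, with width $CkJmd^2R/\kappa$, steps $k\theta_t$, and errors in (1) at most $\xi/k$. With probability at least $0.9$, stage 2 reaches loss $\frac1k\sum_iL_i+\epsilon$ in time polynomial in the width, $R,\tau,\Lambda,B,\sum_t\theta_t$ and $1/\epsilon$.*

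*Proof.* For the analysis, divide the units into $k$ equal blocks. Fix $i$, and let $\mathbf n_\pm=(\mathbf e_0\pm\varsigma_i\mathbf e_{c(i)})/\sqrt2$. Then $\mathbf n_-\cdot\mathbf x$ is zero on task $i$ and at least $\gamma/\sqrt2$ on the other tasks.

A unit has large variance in exactly the coordinates $0$ and $c(i)$ with probability at least $1/(ed^2)$. Given this, $u_\pm=\mathbf w\cdot\mathbf n_\pm$ are independent $N(0,R^2)$. *Select* such a unit of block $i$ if $u_-\le-R$ and an auxiliary coin with success probability $\exp(-u_+^2(\kappa^{-2}-R^{-2})/2)$ succeeds. The coin succeeds with overall probability $\kappa/R$, and given success, $u_+\sim N(0,\kappa^2)$.

So each unit is selected with probability at least $c\kappa/(Rd^2)$. For a selected unit, the projection $\bar{\mathbf w}$ of $\mathbf w$ onto $\mathbf n_-^\perp$ is exactly an isotropic Gaussian of variance $\kappa^2$. By Chernoff and Gaussian tail bounds, with probability $0.98$ every block has $Jm$ selected units, and the first $Jm$ in each block satisfy
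$$\Lambda\|\bar{\mathbf w}\|+|b|+2\Lambda^2\sum_t\theta_t<R\gamma/\sqrt2.\tag{2}$$

While such a unit is inactive on the other tasks, its pooled update is exactly the single-task update (1), with error at most $\xi$. That update has norm at most $2\Lambda\theta_t$. By (2) and induction, the unit stays inactive on the other tasks throughout stage 1.

Split the $Jm$ units into $J$ groups of $m$. The inputs of task $i$ lie in $\mathbf n_-^\perp$, so on that task the groups are independent Gaussian initializations. Except with probability $k2^{-J}\le0.01$, every task has a good group. Put the corresponding output weights on one good group per task, and zero elsewhere. This vector has norm at most $B\sqrt k$ and pooled loss at most $\frac1k\sum_iL_i$. The hidden activations are polynomially bounded with high probability, so Lemma 1 completes the proof. ∎

### A.3 Two tasks coded by one attribute

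Let $n$ be a power of two and $d=4n+1$. Let $\mathbf h_1=\mathbf 1,\mathbf h_2,\dots,\mathbf h_n$ be the rows of the Sylvester Hadamard matrix. They are orthogonal, each begins with $1$, and they sum to $n\mathbf e_1$.

Inputs have the form $(1;\mathbf u;\mathbf u';\mathbf z)$, with $\mathbf u,\mathbf u'\in\{\pm1\}^n$ and $\mathbf z\in\{\pm1\}^{[n]\times\{0,1\}}$. Let $\mathbf z^{i,b}$ have $-1$ in position $(i,b)$ and $1$ elsewhere. Define the *easy inputs*
$$E_i^+=(1;\mathbf h_i;\mathbf h_i;\mathbf z^{i,0}),\qquad E_i^-=(1;-\mathbf h_i;-\mathbf h_i;\mathbf z^{i,1}),$$
$$F^+=(1;\mathbf 1;-\mathbf 1;-\mathbf 1),\qquad F^-=(1;-\mathbf 1;\mathbf 1;\mathbf 1),$$
all with label $+1$. Fix a noise rate $q\in\{0,0.1\}$.

- **Task $\mathcal A$** draws a uniformly random $E_i^+$ with probability $1/n$, and $F^+$ with probability $1/n$. Otherwise it draws a *hard input* $(1;\mathbf h_2;-\mathbf h_2;\mathbf z)$ with $\mathbf z$ uniform. Its label is $-\prod_iz_{i,0}$, flipped with probability $q$.
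- **Task $\mathcal B$** draws a uniformly random $E_i^-$ with probability $1/n$, and $F^-$ otherwise.

The attribute $u_1$ is $+1$ on $\mathcal A$ and $-1$ on $\mathcal B$, so the tasks are explicitly coded at scale $1$.

**Lemma 3.** *Take $m=n^3$, $\kappa=n^{-6}$, $\tau=1$, and one step with $\theta_1=1$. With probability $1-o(1)$, the initialization is $(n^{-6},\mathrm{poly}(n),2q+O(n^{-2}))$-good for each of $\mathcal A$ and $\mathcal B$.*

*Proof.* With high probability $|\mathbf w_j\cdot\mathbf x|=O(n^{-5})$ initially, for all units and inputs. A unit with $b_j\ge n^{-2}$ is then active everywhere. On $\mathcal A$ the hard inputs contribute zero to its gradient, so the expectation in (1) is $\mathbf v/n$, where
$$\mathbf v=\frac1n\sum_iE_i^++F^+=\Big(2;\ \mathbf e_1+\mathbf 1;\ \mathbf e_1-\mathbf 1;\ -\frac2n\mathbf 1_{[n]\times\{0\}}\Big).$$

On a hard input where $N$ of the $z_{i,0}$ are negative, $\mathbf v\cdot\mathbf x=4N/n$, and the noiseless label is $+1$ exactly when $N$ is odd. Also $\mathbf v\cdot E_i^+=4(n/2+1)/n$, with $n/2+1$ odd, and $\mathbf v\cdot F^+=2n+4$. So the noiseless label is a function of $\phi=-\mathbf v\cdot\mathbf x$, which takes $n+2$ values $\phi_l\in\frac4n\mathbb Z\cap[-2n-4,0]$.

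Let $I_l=(\phi_l-4/n,\ \phi_l-1/n)$. After the step, a unit with $a_j<0$ and $b_j\ge n^{-2}$ computes $\frac1n\sigma(\phi+nb_j)$ up to $O(n^{-5})$. Each third of each $I_l$ corresponds to an interval of biases of length $n^{-2}$ inside $[n^{-2},4]$. With probability $1-o(1)$, all of these are hit by units with $a_j<0$. Lemma 2, with $\lambda=\mu=1/n$ and $\zeta=O(n^{-4})$, gives the noiseless label up to $O(n^{-2})$.

The inputs of $\mathcal B$ have positive pairwise inner products. A unit with $a_j>0$ and $b_j\ge1$ therefore ends with output at least $1/2$ on all of them, and output weight $2$ gives zero loss. ∎

### A.4 Two tasks with well-separated codes

Let $\beta>0$ be a small constant. Put $\gamma=\beta^2$, $\omega=n^2$, $r=n^{-7}$ and $d=n+3$. Write $\mathbf w_V$ for the last $n$ coordinates of $\mathbf w$. Take unit vectors $\mathbf p_1,\mathbf p_2,\mathbf p_3\in\mathbb R^n$ with pairwise inner products $1/2$, and let $\mathbf v=(2\mathbf p_1+\mathbf p_2)/\sqrt7$. Define
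$$P_i=(\gamma,\gamma,-\gamma;\ \mathbf p_i)\ \ (i=1,2),\qquad Y=(\gamma,\gamma,2\gamma;\ \mathbf 0),\qquad Z=(\gamma,-\gamma,0;\ \beta\mathbf p_3).$$
Note that $Y\cdot P_i=0$.

- **Task $\mathcal A'$** draws each of $P_1,P_2$ with probability $1/n$, with label $+1$. Otherwise it draws a *hard input* $Y+(0,0,0;r\mathbf z)$, with label $\mathrm{sign}\sin(\omega\mathbf v\cdot\mathbf z)$. Here $\mathbf z$ is standard Gaussian conditioned on $\|\mathbf z\|\le2\sqrt n$ and $|\sin(\omega\mathbf v\cdot\mathbf z)|\ge1/2$.
- **Task $\mathcal B'$** is the single example $(Z,+1)$.

All inputs have norm at most $2$, and the codes $(\gamma,\pm\gamma)$ are a constant distance apart.

**Lemma 4.** *If the angle between $\mathbf w_V$ and $\mathbf v$ has sine at least $1/n$, then over the hard inputs $\|\mathbb E[y\mathbf 1(\mathbf w\cdot\mathbf x>0)\mathbf x]\|\le e^{-n/5}$. Hence $|\mathbb E[y\sigma(\mathbf w\cdot\mathbf x)]|\le e^{-n/5}\|\mathbf w\|$.*

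*Proof.* Let $\psi(s)=\mathrm{sign}(\sin s)\mathbf 1(|\sin s|\ge1/2)$, and first let $\mathbf z$ be unconditioned. Let $X\sim N(0,1)$ be its coordinate along the part of $\mathbf v$ orthogonal to $\mathbf w_V$, and fix its other coordinates. Then $\mathbf w\cdot\mathbf x$ is fixed, $\mathbf x$ is affine in $X$, and $\omega\mathbf v\cdot\mathbf z=bX+s$ with $b\ge n$.

Since $\psi$ is periodic with mean zero, its Fourier series bounds both $|\mathbb E\psi(bX+s)|$ and $|\mathbb EX\psi(bX+s)|$ by $\sum_{l\ne0}|l|be^{-l^2b^2/2}\le e^{-n}$. The event $\|\mathbf z\|>2\sqrt n$ has probability at most $e^{-n/2}$, so it contributes $O(e^{-n/4})$ by Cauchy–Schwarz. Finally, the conditioning event has probability at least $1/2$. ∎

**Lemma 5.** *Take $m=n^3$, $\kappa=1$, $\tau=0$, and two steps with $\theta=\gamma\sqrt n/(\sqrt7\,r)$. With probability $1-o(1)$, the initialization is $(n^{-15},\mathrm{poly}(n),0)$-good for each of $\mathcal A'$ and $\mathcal B'$.*

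*Proof.* With high probability every unit starts with norm at most $2\sqrt n$ and meets the hypothesis of Lemma 4. On $\mathcal A'$, consider a unit with $a>0$ and $\mathbf w^0\cdot P_1>0>\mathbf w^0\cdot P_2$, an event of constant probability.

The first step adds $(\theta/n)P_1$. The unit is now active on both $P_i$, and $\mathbf w_V$ is nearly parallel to $\mathbf p_1$, so Lemma 4 still applies. The second step adds $(\theta/n)(P_1+P_2)$. The errors total at most $r$. On a hard input the pre-activation is then
$$\lambda(\mathbf v\cdot\mathbf z-s)+O(rn),\qquad\lambda=\gamma/\sqrt n,\qquad s=-\mathbf w^0\cdot Y/\lambda\sim N(0,6n).$$
Since $Y\perp P_i$, the variable $s$ is independent of the event above.

Apply Lemma 2 on the hard inputs with $\phi=\mathbf v\cdot\mathbf z$, using the $O(n^{2.5})$ intervals in $[-3\sqrt n,3\sqrt n]$ on which $|\sin\omega\phi|<1/2$. A unit hits each required third with probability $\Omega(n^{-2.5})$, so all are hit with high probability. Here $\mu=\Theta(n^{-2})$ and $\zeta=O(n^{-5.5})$, so we obtain the label up to $O(1/n)$. Doubling the output weights gives zero loss on the hard inputs.

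One more such unit, with $s\in[3\sqrt n,4\sqrt n]$, vanishes on the hard inputs and exceeds $1$ on $P_1,P_2$. A polynomially large weight on it fits these two examples.

On $\mathcal B'$, a unit with $a>0$ and $\mathbf w^0\cdot Z\ge\beta$ ends with output at least $\beta/2$, which suffices. ∎

**Corollary 1.** *Layerwise training from a spiked initialization learns each of the two pooled pairs in polynomial time.*

*Proof.* Combine Lemmas 3 and 5 with Theorem 4. ∎

## B Lower Bounds

### B.1 Networks of any depth

A learner is *rotation invariant* if, for every rotation $Q$, training on inputs $Q\mathbf x$ gives a predictor distributed as $g\circ Q^{-1}$, where $g$ is the predictor trained on the original inputs.

This holds for any network that reads its input only through $W\mathbf x$, where $W$ is initialized with i.i.d. centered Gaussians independently of the other parameters, and that is trained by gradient descent or SGD (Ng, 2004; Li et al., 2021). Indeed, $W\mapsto WQ^{\top}$ couples the two runs. The coupling allows any loss, per-layer step sizes, momentum, weight decay, norm clipping and isotropic noise.

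In *noisy gradient descent*, each step uses the population average of per-example gradients clipped to norm $B$, plus $N(0,\sigma_0^2I)$ noise.

**Theorem 5** (formal version of the lower bounds in Theorem 1). *Train a rotation-invariant learner on the pooled task of $\mathcal A$ and $\mathcal B$.*

1. *After $T$ steps of noisy gradient descent, its expected error on $\mathcal A$ is at least*
$$\frac12-\frac1n-\Big(1+\frac{B\sqrt T}{\sigma_0}\Big)2^{-n/2}.$$
2. *Let $q=0.1$. Suppose the learner uses i.i.d. examples, trains and predicts in time $T$, and has error at most $0.4$ on $\mathcal A$ with probability at least $1/2$. Then $n$-bit parity with noise rate $0.1$ can be solved with constant probability in time $\mathrm{poly}(n)\,T$.*

The second part gives $T=2^{\tilde\Omega(n)}$ under Conjecture 1 of Agarwala et al. (2021), which asserts that this parity problem needs $2^{\tilde\Omega(n)}$ time or examples.

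*Proof.* For $\mathbf s\in\{0,1\}^n$, define a rotation $Q_{\mathbf s}$ as follows. For each $i$ with $s_i=1$, reflect the direction $(0;\mathbf h_i;\mathbf h_i;\mathbf 0)$ and swap the coordinates $z_{i,0}$ and $z_{i,1}$.

This map exchanges $E_i^+$ with $E_i^-$ when $s_i=1$, and fixes every other easy input. The exchanged inputs have the same label and the same pooled probability. The map also preserves the distribution of hard inputs, since $(\mathbf h_2;-\mathbf h_2)$ is orthogonal to every $(\mathbf h_i;\mathbf h_i)$.

Let $\mathcal P_{\mathbf s}$ be the pooled task rotated by $Q_{\mathbf s}$. It depends on $\mathbf s$ only through the noiseless labels of the hard inputs, which are
$$f_{\mathbf s}(\mathbf z)=-\prod_iz_{i,s_i}.$$
These $2^n$ functions are orthonormal. By invariance, when the learner is trained on $\mathcal P_{\mathbf s}$, its error on the hard inputs of $\mathcal P_{\mathbf s}$ has the same distribution for every $\mathbf s$.

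*Part 1.* Let $\mathcal P_*$ be the same distribution with fair coins as hard labels. Fix the network parameters, and let $\Gamma(\mathbf z,y)$ be the clipped gradient at a hard example. The population gradients under $\mathcal P_{\mathbf s}$ and $\mathcal P_*$ differ by
$$c'\,\mathbb E_{\mathbf z}\Big[f_{\mathbf s}(\mathbf z)\,\frac{\Gamma(\mathbf z,1)-\Gamma(\mathbf z,-1)}2\Big],\qquad0\le c'\le1.$$
By Bessel's inequality, the squared norm of this difference averages at most $B^22^{-n}$ over $\mathbf s$.

By the chain rule, the KL divergence of the run on $\mathcal P_*$ from the run on $\mathcal P_{\mathbf s}$ averages at most $TB^22^{-n}/(2\sigma_0^2)$. By Pinsker's inequality, their total variation distance averages at most $B\sqrt T\,2^{-n/2}/\sigma_0$.

The classifier trained on $\mathcal P_*$ does not depend on $\mathbf s$. By Bessel's inequality again, its correlation with $f_{\mathbf s}$ averages at most $2^{-n/2}$. Hard inputs have probability $1-2/n$ under $\mathcal A$, which gives the bound.

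*Part 2.* Take a parity example $(\mathbf a,\ell)$, where $\mathbf a$ is uniform and $\ell$ is $\mathbf a\cdot\mathbf s$ plus noise, modulo $2$. Draw the $z_{i,0}$ uniformly, set $z_{i,1}=(-1)^{a_i}z_{i,0}$, and use the label $-(-1)^\ell\prod_iz_{i,0}$. This is a hard example of $\mathcal P_{\mathbf s}$. The easy examples can be generated without knowing $\mathbf s$, so we can run the learner on $\mathcal P_{\mathbf s}$.

When it succeeds, its error on hard inputs is at most $0.45$. Then $-\mathrm{sign}(g)\prod_iz_{i,0}$ has correlation at least $0.1$ with $(-1)^{\mathbf a\cdot\mathbf s}$. For a constant fraction of choices of the $z_{i,0}$, this is a function of $\mathbf a$ with correlation at least $0.05$.

Given query access to a Boolean function, the algorithm of Goldreich & Levin (1989) outputs in polynomial time a short list that, with high probability, contains every parity with such a correlation. Fresh examples identify $\mathbf s$ in the list. ∎

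### B.2 Two-layer networks with well-separated codes

Consider a two-layer network with $b_j=0$; as in Agarwala et al. (2021), the constant attribute supplies the bias. Initially $\mathbf w_j\sim N(0,\kappa^2I)$, and $a_j/\alpha$ is a random sign or a standard Gaussian. Units are independent, or come in independent pairs $(\pm a,\mathbf w)$.

At time $t$, the two layers take gradient steps of sizes $\eta_t,\nu_t\ge0$ on the loss of the mixture $(1-\pi_t)\mathcal A'+\pi_t\mathcal B'$, where $\pi_t\in[1/n,1]$. All three numbers may be chosen adaptively.

A run has *cost at most $M$* if:

- the width, the number of steps, the step sizes, all $|a_j|$ and $\|\mathbf w_j\|$, $1/\kappa$ and $1/\alpha$ are at most $M$; and
- each gradient is computed up to an arbitrary error of norm at most $M^{-10}$.

Fix a constant $K\ge2$. A run is *stable* if $|g_0(\mathbf x)|\le K\|\mathbf x\|$ and $|g_{t+1}(\mathbf x)-g_t(\mathbf x)|\le K$ for all inputs of the two tasks. The procedure of Lemma 5, applied to the pooled data with accurate gradients, is stable and has polynomial cost.

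**Theorem 6** (formal version of the lower bound in Theorem 2). *Let $\beta$ be small enough in terms of $K$, and let $n\le M\le e^{cn}$. With probability $1-e^{-cn}$ over the initialization, every stable run of cost at most $M$ has loss at least $1-C/n$ on $\mathcal A'$ at all times. This remains true if the output weights are replaced by any vector with entries at most $M$ in absolute value.*

*Proof.* **Narrow networks.** Suppose $m<n$. Let $\bar g$ be $g$ clipped to $[-1,1]$, so that $\sigma(1-yg)\ge1-y\bar g$. On any line parallel to $\mathbf v$, the function $\bar g$ has total variation $O(m)$, and so does its product with the truncated Gaussian density. The function $\psi(\omega s)$ has an antiderivative bounded by $\pi/\omega$. Integration by parts gives $|\mathbb E\,y\bar g|=O(m/\omega)=O(1/n)$ on the hard inputs, as required. From now on $m\ge n$.

**The initialization.** Put $U_1=P_1$, $U_2=P_2$ and $U_3=Z/\beta$. All inner products $G_{il}=U_i\cdot U_l$ lie in $[1/2,3/2]$. Let $\bar\kappa=\kappa\sqrt n$. For each unit write $h_i=\mathbf w\cdot U_i$ and
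$$\rho=1+\frac{|a^0|}\alpha+2\sup_{\mathbf x}\frac{|\mathbf w^0\cdot\mathbf x|}{\kappa\|\mathbf x\|},$$
with the supremum over inputs of the two tasks. Since $r$ is tiny, $\rho$ is subgaussian with an absolute constant. With probability $1-e^{-cn}$:

- **(E1)** Every unit has $|h_i^0|\le\bar\kappa$ and $\|\mathbf w_V^0\|\le2\bar\kappa$, and the part of $\mathbf w_V^0$ orthogonal to $\mathbf p_1,\mathbf p_2,\mathbf p_3$ has norm at least $\bar\kappa/2$.
- **(E2)** $\sum_j\rho_j^2\le Cm$.
- **(E3)** At least $cm$ units have $a^0\ge\alpha$ and $h_1^0,h_2^0,h_3^0\ge\kappa$.

These follow from Gaussian tails, Bernstein's inequality and Chernoff's bound. For (E3) we use that the $h_i^0$ are positively correlated.

**The induction.** We prove three claims at every time $t$:

- **(a)** If $g_t(Z)\ge1$, then $g_t(P_1)\ge1$ and $g_t(P_2)\ge1$.
- **(b)** $|g_t|<1$ on all hard inputs.
- **(c)** For every unit, the angle between $\mathbf w_V$ and $\mathbf v$ has sine at least $c\beta$.

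By (c) and Lemma 4, any output weights bounded by $M$ have loss at least $1-M^3e^{-n/5}$ on the hard inputs, which proves the theorem.

Assume the claims at all times before $t$. At each earlier step, define
$$\lambda_i=\frac{1-\pi}n\,\mathbf 1(g(P_i)<1)\ \ (i=1,2),\qquad\lambda_3=\pi\beta\,\mathbf 1(g(Z)<1).$$
By (b), (c) and Lemma 4, the hard inputs contribute a negligible gradient. Each step therefore consists of the *exact update*
$$\mathbf w'=\mathbf w+\sum_i\Delta_iU_i,\qquad\Delta_i=\eta a\lambda_i\mathbf 1(h_i>0),\qquad a'=a+\nu\sum_i\lambda_i\sigma(h_i),\tag{3}$$
followed by an error. For each unit, the norms of all the errors sum to at most $\delta=M^{-7}$.

**Bounds on the outputs.** Define a comparison sequence by $A^0=\alpha$, $H_i^0=\kappa$ and
$$A'=A+\nu\sum_i\lambda_iH_i,\qquad H_i'=H_i+\eta A\sum_l\lambda_lG_{il}.$$
Since $A,H_i\ge1/M$, the errors have total relative size at most $2M\delta\le1/2$. By induction, every unit has $|a|\le\rho A$ and $|h_i|\le\rho H_i$. Likewise, the units in (E3) have $a\ge A/2$ and $h_i\ge H_i/2$.

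The three quantities
$$AH_i-\alpha\kappa=(A-\alpha)\kappa+A(H_i-\kappa)$$
are within a factor $3$ of each other. Put $\Phi=m(AH_1-\alpha\kappa)$ at time $t$.

Summing (3) gives $|a-a^0|\le\rho(A-\alpha)+\delta$ and $\|\mathbf w-\mathbf w^0\|\le3\rho(H_1-\kappa)+\delta$. A unit's output at $\mathbf x$ has changed by at most $|a-a^0|\,|\mathbf w^0\cdot\mathbf x|+|a|\,\|\mathbf w-\mathbf w^0\|\,\|\mathbf x\|$. By (E2), for every input of the two tasks,
$$|g_t(\mathbf x)-g_0(\mathbf x)|\le C\|\mathbf x\|\Phi+o(1).\tag{4}$$

For the other direction, an exact update changes a unit's output at $U_i$ by
$$(a'-a)\,\sigma(h_i')+a\,\big(\sigma(h_i')-\sigma(h_i)\big).$$
Both terms are nonnegative, because $a'\ge a$ and $h_i'-h_i$ has the sign of $a$. For a unit in (E3), their sum is at least $(A'H_i'-AH_i)/4$. The errors change the network output by $O(M^2\delta)$ in total. Hence
$$g_t(U_i)-g_0(U_i)\ge c\Phi-o(1).\tag{5}$$

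**Proof of (a).** We have $\|Z\|\le2\beta$ and $|g_0(Z)|\le2K\beta$. If $g_t(Z)\ge1$, then (4) gives $\Phi\ge c/\beta$. By (5), $g_t(P_i)\ge c/\beta-2K-1\ge1$.

**Proof of (b).** A step from $g(Z)<1$ ends below $K+1$, by stability. While $g(Z)\ge1$, claim (a) makes every $\lambda_i$ vanish, so only the errors act. Thus $g_t(Z)\le K+2$. Since $g_t(U_3)=g_t(Z)/\beta$, (5) gives $\Phi=O(K/\beta)$. Hard inputs have norm at most $3\beta^2$, so by (4) their outputs are at most $O(K\beta)+o(1)<1$ in absolute value.

**Proof of (c).** Fix a unit, and let $\Sigma\in\mathbb R^3$ be the sum of its vectors $\Delta$ before time $t$. Let $\tilde a$ be $a$ minus its accumulated errors; by (3) it is nondecreasing. Call a step *negative* if $\tilde a<-\delta$ and *positive* if $\tilde a>\delta$. All negative steps precede all positive ones.

The remaining steps and the errors move $\mathbf w$ by $O(M^2\delta)=o(\kappa)$ in total. We absorb them into terms $O(\bar\kappa)$, and discard steps with $\Delta=0$.

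A step of size $\|\Delta\|_1$ moves every $h_i$ by between $\|\Delta\|_1/2$ and $3\|\Delta\|_1/2$, in the direction of the sign of $a$. It can occur only if some $h_i$ is positive. By (E1), the negative steps that precede a given negative step, or precede the first positive step, therefore have total size $O(\bar\kappa)$. There are two cases.

- *There is no positive step.* Let $\Delta^*$ be the last negative step, if any, and let $\Gamma=0$.
- *There is a positive step.* Let $\Delta^*$ be the last positive step taken with $h_3\le0$, if any. Then $\Delta_3^*=0$, and the positive steps before it have total size $O(\bar\kappa)$. Let $\Gamma$ be the sum of the positive steps after it (all of them, if there is no such step). Each of these has $h_3>0$, and has $\lambda_3=\pi\beta$ by (a). Since $\lambda_1,\lambda_2\le1/n\le\pi$, we get $0\le\Gamma_1,\Gamma_2\le\Gamma_3/\beta$.

Take $\Delta^*=0$ when it is undefined. In both cases
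$$\Sigma=\Delta^*+\Gamma+O(\bar\kappa),\qquad\|\Gamma\|=O\big((|\Sigma_3|+\bar\kappa)/\beta\big).\tag{6}$$
Moreover, $\Delta^*$ is a single step, so $(\Delta_1^*,\Delta_2^*)$ is a multiple of $(1,0)$, $(0,1)$ or $(1,1)$.

Let $\ell(2\mathbf p_1+\mathbf p_2)$ be the projection of $\mathbf w_V$ onto $\mathbf v$, and let $D$ be the distance from $\mathbf w_V$ to it. Exact updates do not change the part of $\mathbf w_V$ orthogonal to the $\mathbf p_i$, so (E1) gives $D\ge\bar\kappa/3$. The Gram matrix of the $\mathbf p_i$ has least eigenvalue $1/2$, so
$$\Sigma=(2\ell,\ell,0)+O(D).$$
By (6), $\|\Gamma\|=O(D/\beta)$, and then $(\Delta_1^*,\Delta_2^*)=(2\ell,\ell)+O(D/\beta)$. But $(2\ell,\ell)$ is at distance at least $|\ell|/\sqrt2$ from each of the three lines above. Hence $|\ell|=O(D/\beta)$, and so $\|\mathbf w_V\|=O(D/\beta)$. This is (c), which completes the induction. ∎
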